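# Time, Data and Privacy in Generating Synthetic Data: A Conditionally Tight Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an $\varepsilon$-differentially private algorithm that takes a database $D\in(\{0,1\}^d)^n$ and outputs synthetic data preserving any $\mathrm{poly}(d)$ efficiently computable counting queries to constant error. For $\varepsilon=\Omega(1)$ and $n\ge Cd\log d$, with $C$ a suitable constant, it runs in time
$$\mathrm{poly}(d)\cdot\Big(n+\frac{2^d}{n\,e^{\varepsilon}}\Big).$$
In particular, $2^{d/2}$ rows can be sanitized in nearly linear time.

We show that this trade-off is optimal even for marginals, assuming that exhaustive search is essentially the best way to invert a random local function of large locality. For every $c>0$ there are constants $k$ and $\alpha>0$ such that no private algorithm with running time $T\ge n$ and $Tne^{\varepsilon}\le 2^{(1-c)d}$ generates synthetic data preserving $k$-way marginals to within $\alpha$. Under the same assumption, two-way marginals require time $2^{\Omega(d)}$. The previous bound, due to Ullman and Vadhan under assumptions on signature schemes, was $2^{d^{1-o(1)}}$. Our proof uses neither signatures nor PCPs.

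For an arbitrary counting query, we prove the same trade-off unconditionally when the query is given as an oracle, and from randomized SETH and subexponentially secure obfuscation and one-way functions when it is given as a circuit.

## 1. Introduction

An organization that holds sensitive records often wants to publish a *synthetic database*: a table of artificial records, in the original format, with roughly the original statistics. Differential privacy permits this for any reasonably small family of statistics. The general algorithms, however, keep a weight for every possible record, and there are $2^d$ possible records on $d$ binary attributes. This paper asks how much of that cost is necessary, and whether it can be reduced by collecting more data or by accepting less privacy.

**Differential Privacy.** An algorithm is $(\varepsilon,\delta)$-*differentially private* [9] if replacing one row of its input increases the probability of any event by at most a factor $e^\varepsilon$, plus an additive $\delta$. One wants $\delta$ well below $1/n$, where $n$ is the number of rows, because publishing a random row is $(0,1/n)$-private. The statistics we consider are *counting queries*, which ask what fraction of the rows satisfy a predicate. The most common are the *$k$-way marginals*, whose predicates prescribe the values of $k$ columns.

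**Previous Results on Synthetic Data.** Barak et al. [4] generated private synthetic data for marginals in time $\mathrm{poly}(n,2^d)$ and asked whether this can be improved for small $k$. Blum, Ligett and Roth [5] showed that polynomially many rows suffice even for exponentially many queries. Private multiplicative weights [14,15] achieves this in time nearly linear in $2^d$ per query. Faster algorithms are known under assumptions on the population [6] or on the structure of the queries [11].

Dwork et al. [10] derived the first hardness results from digital signatures. Ullman and Vadhan [25] encoded the signatures by PCPs and ruled out polynomial time for two-way marginals, assuming one-way functions. Signatures have since given hardness results for private coresets [12] and for learning to sample [23].

Ullman and Vadhan also studied the exact running time. For polynomial $n$, they proved a lower bound of $2^{d^{1-o(1)}}$ from assumptions on ideal lattices. They extended it to $n=2^{d^{1-o(1)}}$ using a signature scheme for which they knew no candidate [25, Corollaries 4.8 and 4.9]. These bounds leave room for a running time of $2^{d/100}$, or even $2^{d/\log d}$. Their method is unsuited to finding the exponent, since an encoding that merely doubles the length of a row already halves it.

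**Our Results.** We first show that the running time need not be linear in $2^d$.

**Theorem 1.1.** *Fix constants $\alpha,\varepsilon_{\min}>0$ and a family of $\mathrm{poly}(d)$ efficiently computable predicates. There is a constant $C$ such that, for all $\varepsilon\ge\varepsilon_{\min}$ and $n\ge Cd\log d$, an $(\varepsilon,0)$-differentially private algorithm outputs $\alpha$-accurate synthetic data for the family in time $\mathrm{poly}(d)\cdot(n+2^d/(ne^\varepsilon))$.*

Thus multiplying the number of rows by some factor divides the running time by the same factor, until reading the input becomes the bottleneck. No assumption is made about the database.

Our main result is a matching lower bound for marginals. It rests on a variant of Goldreich's one-way function [13], in which each block of output is a random function of $k$ input bits. We assume that the exponent of the best inversion algorithm tends to $1$ as $k$ grows (Hypothesis 3.2).

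**Theorem 1.2.** *Assume Hypothesis 3.2. For every $c>0$ there are constants $k$ and $\alpha>0$ such that no $(\varepsilon,1/(3n))$-differentially private algorithm outputs $\alpha$-accurate synthetic data for $k$-way marginals in time $T\ge n$ with*
$$T\cdot n\cdot e^{\varepsilon}\le 2^{(1-c)d}.$$

Write $n=2^{\nu d+o(d)}$ and $e^\varepsilon=2^{\rho d+o(d)}$, in the range of Theorem 1.1. Under the hypothesis, as $k\to\infty$ and $\alpha\to0$, the exponent of the optimal running time tends to
$$\max\{\nu,\ 1-\nu-\rho\}.$$
For polynomial $n$ and constant $\varepsilon$, the limit is $1$, so multiplicative weights has the optimal exponent. A polynomial-time algorithm needs $\varepsilon$ close to $d\ln 2$, which is the information content of an entire row.

**Theorem 1.3.** *Assume Hypothesis 3.2. There are constants $\alpha,c'>0$ such that no $(\varepsilon,1/(3n))$-differentially private algorithm outputs $\alpha$-accurate synthetic data for two-way marginals in time $T$ with $T,n,e^\varepsilon\le 2^{c'd}$.*

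Hypothesis 3.2 is much stronger than the existence of one-way functions, and we do not know how to derive it from the Strong Exponential Time Hypothesis (SETH). For arbitrary predicates we can dispense with it. There the trade-off holds unconditionally for algorithms that use the predicate as an oracle (Theorem 5.1). It holds for all algorithms under randomized SETH, subexponentially secure indistinguishability obfuscation, and subexponentially secure one-way functions (Theorem 5.2). We do not determine the exponent for any fixed $k\ge2$.

**Techniques.** Our hard databases consist of uniformly random solutions of a random constraint satisfaction problem (CSP). Accuracy forces a sanitizer to output an approximate solution, and privacy forces that solution to be far from its input. In [10,25], such a new solution is a forged signature. A random CSP has no signing key, so our reduction has to find all the rows of the database by itself.

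Given a CSP with a hidden solution $x^*$, we relax its constraints at random until it has $Z$ solutions, where $Z$ is somewhat larger than $ne^\varepsilon$. Now $x^*$ looks like any other solution, so a sanitizer outputs it with probability about $1/Z$. Trying $Z$ relaxations should therefore reveal $x^*$ in time about $ZT$. There are two obstacles.

- The sanitizer might have favorite points, and miss $x^*$ in every relaxation. We make the relaxations only weakly correlated with the original instance and apply a reverse hypercontractive inequality, in the style of [21].
- Building a database for each relaxation separately by random search costs $n2^d$ in total. We index the relaxations by a vector space, so that Gaussian elimination finds the relaxations that a given point could satisfy. A single pass over a small fraction of the cube then supplies all the databases.

Randomizing one instance of a local function into many appears in Applebaum [2], and the comparison of planted and unplanted CSPs follows Achlioptas and Coja-Oghlan [1].

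Our algorithm hides a small sample of the real rows among random decoys and then privately fits weights to the mixture. The first step is related to sparse private histograms [3,8]. The second is multiplicative weights on a restricted domain, as in [19].

## 2. Preliminaries

### 2.1. *Sanitizers*

A *database* is a sequence $D=(x_1,\dots,x_n)$ of rows in $\{0,1\}^d$. For a predicate $q$, we write $q(D)=\frac1n\sum_i q(x_i)$, and for a distribution $\mu$ we write $q(\mu)=\mathbb E_{x\sim\mu}\,q(x)$. In this paper a *sanitizer* is a randomized algorithm that maps a database to a nonempty database with the same columns.

**Definition 2.1.** *(Differential Privacy)* An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*private* if $\Pr[\mathcal A(D)\in W]\le e^\varepsilon\Pr[\mathcal A(D')\in W]+\delta$ for every event $W$ and all $D,D'$ that differ in one row.

**Definition 2.2.** *(Accuracy)* A sanitizer $\mathcal A$ is $\alpha$-*accurate* for a class $\mathcal C$ if, for every $D$, with probability at least $2/3$ we have $|q(\mathcal A(D))-q(D)|\le\alpha$ for all $q\in\mathcal C$.

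Algorithms are uniform and have random access to memory. The parameters $n,T,\varepsilon$ are efficiently computable functions of $d$, and guarantees are required to hold for all large $d$. Logarithms are to base 2 unless written $\ln$.

### 2.2. *Hardness of Sanitizing*

Our lower bounds use privacy only through the following standard observation.

**Lemma 2.3.** *Fix a symmetric relation "near" on $\{0,1\}^d$ under which each point is near at most $V$ points. Let $\mathcal B$ be an $(\varepsilon,1/(3n))$-private algorithm that outputs at most one point. If the rows of $D$ are independent and uniform in a set $S$ with $|S|\ge 12Vne^\varepsilon$, then*
$$\Pr[\mathcal B(D)\text{ is near some row of }D]\le 5/12.$$

*Proof.* Let $D'$ be $D$ with $x_i$ replaced by a fixed row. Then $\mathcal B(D')$ is independent of $x_i$, so it is near $x_i$ with probability at most $V/|S|$. By privacy, $\mathcal B(D)$ is near $x_i$ with probability at most $e^\varepsilon V/|S|+1/(3n)\le 5/(12n)$. Sum over $i$. □

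## 3. Relationship with Hardness of Inversion

### 3.1. *Random Local Functions*

A *hypergraph* $G=(E_1,\dots,E_d)$ is a list of $k$-tuples of distinct coordinates. We write $x|_{E_j}\in\{0,1\}^k$ for the restriction of $x$ to $E_j$.

**Definition 3.1.** *(Random Local Function)* A *random $(k,b)$-local function* is given by tuples $E_1,\dots,E_d$ and tables $f_1,\dots,f_d:\{0,1\}^k\to\{0,1\}^b$, all independent and uniform. Its value is
$$f(x)=\big(f_1(x|_{E_1}),\dots,f_d(x|_{E_d})\big).$$
An *inverter* receives the tuples, the tables and $y=f(x^*)$ for a uniform $x^*\in\{0,1\}^d$. It must find a preimage of $y$ with probability at least $1/2$.

**Hypothesis 3.2.** *For every $\gamma>0$ and every $b$, there are infinitely many $k$ for which random $(k,b)$-local functions have no inverter running in time $2^{(1-\gamma)d}$.*

Goldreich [13] used a single one-bit table and conjectured that inversion takes time exponential in the expansion of $G$. Exponential lower bounds are known for restricted backtracking algorithms [7]. The quantitative form above is our own assumption, an average-case analogue of SETH [17].

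Inversion is an instance of $k$-SAT, so it can be done in time $2^{(1-\Omega(1/k))d}$ [22]. For the related problem of random $k$-SAT, the saving improves to $\Omega(\log^2k/k)$ [18]. We know of no attack whose saving stays bounded away from zero as $k$ grows with $b$ fixed.

### 3.2. *Private Solvers*

A *formula* on $G$ is a list $\Phi=(\Phi_1,\dots,\Phi_m)$ of subsets of $\{0,1\}^k$, with $m\le d$. A point $x$ *satisfies constraint $j$* if $x|_{E_j}\in\Phi_j$. It is a *solution* if it satisfies all $m$ constraints.

**Definition 3.3.** *(Private Solver)* An *$(n,T,\varepsilon,\beta)$-solver* takes $G$, $\Phi$ and an $n$-row database $D$, runs in time $T\ge n$, and outputs one point. For each $G$ and $\Phi$ it is $(\varepsilon,1/(3n))$-private in $D$. If every row of $D$ is a solution, then with probability at least $2/3$ the output violates at most $\beta d$ constraints.

**Lemma 3.4.** *Fix $k$ and $\beta>0$. An $(\varepsilon,1/(3n))$-private sanitizer for $n$ rows with running time $T\ge n$ yields an $(n,T\cdot\mathrm{poly}(d),\varepsilon,\beta)$-solver if it is either*

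1. *$\beta2^{-k}$-accurate for $k$-way marginals on $d$ columns, or*
2. *$\beta4^{-k-1}$-accurate for two-way marginals on $(2^k+1)d$ columns.*

*Proof.* In the first case, run the sanitizer and return the output row that violates the fewest constraints. Each of the at most $2^kd$ forbidden patterns has frequency zero in $D$, and so has frequency at most $\beta2^{-k}$ in an accurate output. The average output row therefore violates at most $\beta d$ constraints.

In the second case, append to each row $x$ the bits $z_{j,a}=\mathbf 1[x|_{E_j}=a]$, for $j\le d$ and $a\in\{0,1\}^k$. For an arbitrary row $(x,z)$, let
$$\mathrm{pen}_j(x,z)=\Big(1-\sum_{a\in\Phi_j}z_{j,a}\Big)^2+\sum_{a\in\Phi_j}z_{j,a}\cdot\mathrm{dist}(x|_{E_j},a),$$
where $\mathrm{dist}$ is Hamming distance. This is a nonnegative integer. It vanishes on the extended rows of $D$, and it can vanish only if $x$ satisfies constraint $j$. It equals a constant plus a signed sum of at most $2\cdot2^k+4^k+k2^k\le4^{k+1}$ two-way marginal predicates. Hence $\sum_j\mathrm{pen}_j$ averages at most $\beta d$ over an accurate output. Return the $x$-part of the row that minimizes it.

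Both solvers are private, because they transform the input row by row and then post-process the output. □

## 4. Hard-to-Sanitize Distributions from Random CSPs

This section proves the following unconditional reduction.

**Theorem 4.1.** *For every $c\in(0,1)$ there are $\beta>0$, $b$ and $k_0$ such that the following holds for all $k\ge k_0$. An $(n,T,\varepsilon,\beta)$-solver with $Tne^\varepsilon\le2^{(1-c)d}$ yields an inverter for random $(k,b)$-local functions that runs in time $2^{(1-c/4)d}$.*

Choose an integer $r$ with $\xi:=2^{-r}\le c/100$, and choose $\zeta\in(0,1/2)$ whose binary entropy is at most $\xi$. Set
$$\beta=\xi^2,\qquad b=3/\xi,\qquad \eta=2^{-b},\qquad k_0=\lceil 3/(\zeta\xi)\rceil.$$
Note that $\eta\le\xi^3/11$. Call two points *near* if their Hamming distance is less than $\zeta d$, and *far* otherwise. Each point is near at most $2^{\xi d}$ points.

We also set
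$$m=\lfloor(1-c/2)d-\log(ne^\varepsilon)\rfloor,\qquad \ell=d-m+\lceil17\xi d\rceil,\qquad \lambda=\max\{0,\ell-m\}+\lceil3\xi d\rceil.$$
For large $d$ we have $m\ge cd/2-1\ge18\xi d$, so $\ell\le d$. Moreover,
$$2^{cd/2}\,ne^\varepsilon\le2^{d-m}\le2^{cd/2+1}\,ne^\varepsilon.\tag{1}$$

We may assume that the solver commutes with translations of the cube. To arrange this, translate the formula and all the rows by a fresh uniform $u\in\{0,1\}^d$, run the solver, and translate its output back. This preserves privacy and accuracy, and costs a factor $\mathrm{poly}(d)$ in time.

### 4.1. *Random Relaxations*

Given $y=f(x^*)$, let $R_j=f_j^{-1}(y_j)$ for $j\le m$. Conditioned on $G$ and $x^*$, the set $R_j$ contains the *planted* pattern $x^*|_{E_j}$. It contains each other pattern with probability $\eta$, independently over patterns and over $j$.

A *relaxation* of $R=(R_1,\dots,R_m)$ is a random formula $\Phi$ in which, independently for all $j$ and $a$,
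$$\Pr[a\in\Phi_j\mid R]=\begin{cases}1-\xi&\text{if }a\in R_j,\\ 1/2&\text{if }a\notin R_j.\end{cases}$$
Averaged over $R$, a pattern that is not planted is allowed with probability
$$p=\tfrac{1-\eta}2+\eta(1-\xi)\in\big[\tfrac12,\tfrac{1+\eta}2\big].$$

The next lemma says that conditioning on a typical $R$ barely reduces the exponent of the probability of an event.

**Lemma 4.2.** *Let $(A_i,B_i)_{i\le N}$ be independent pairs of bits with $\Pr[A_i=1]=\eta$, $\Pr[B_i=1\mid A_i=1]=1-\xi$ and $\Pr[B_i=1\mid A_i=0]=1/2$. Let $\theta=1-\xi$. For every $g:\{0,1\}^N\to[0,\infty)$,*
$$\mathbb E_A\ln\mathbb E[g(B)\mid A]\ \ge\ \tfrac1\theta\ln\mathbb E[g(B)^\theta].$$

*Proof.* By taking limits, we may assume $g>0$.

First let $N=1$. Scale $g$ so that $\mathbb Eg(B)=1$, and put $\Delta=g(1)-g(0)$. The variable $Y=\mathbb E[g(B)\mid A]$ has mean $1$ and variance at most $\eta\Delta^2/4$. Also $Y\ge\xi\max g\ge\xi$. For $z\ge\xi$, Taylor's theorem gives $\ln z\ge(z-1)-(z-1)^2/(2\xi^2)$. Thus
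$$\mathbb E\ln Y\ge-\frac{\eta\Delta^2}{8\xi^2}\ge-\frac{\xi\Delta^2}{88}.$$
Since $p\in[1/2,2/3]$, we have $g\le3$ and $\mathrm{Var}\,g(B)\ge2\Delta^2/9$. For $0<z\le3$, Taylor's theorem gives $z^\theta\le1+\theta(z-1)-\theta\xi(z-1)^2/18$. Hence $\frac1\theta\ln\mathbb Eg^\theta\le-\xi\Delta^2/81$, which settles the case $N=1$.

For $N>1$, let $L_a=\ln\mathbb E[g(a,B_2,\dots,B_N)\mid A_2,\dots,A_N]$. Define
$$\Psi(u_0,u_1)=\tfrac1\theta\ln\big((1-p)e^{\theta u_0}+pe^{\theta u_1}\big).$$
By the case $N=1$, the left side of the lemma is at least $\mathbb E\Psi(L_0,L_1)$. Since $\Psi$ is convex, this is at least $\Psi(\mathbb EL_0,\mathbb EL_1)$. By induction, $\mathbb EL_a\ge\frac1\theta\ln\mathbb E[g(a,B_2,\dots,B_N)^\theta]$. The lemma follows because $\Psi$ is increasing. □

### 4.2. *The Inverter*

The inverter runs $2^\ell$ *trials*, indexed by $t\in\mathbb F_2^\ell$.

> **Inverter**
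>
> 1. For each $j\le m$ and $a\in\{0,1\}^k$, choose an independent uniform affine map $h_{j,a}:\mathbb F_2^\ell\to\mathbb F_2^r$. These maps define a formula $\Phi^t$ for each trial $t$. If $a\in R_j$, put $a$ in $\Phi^t_j$ when $h_{j,a}(t)\ne0$. If $a\notin R_j$, put $a$ in $\Phi_j^t$ when the first bit of $h_{j,a}(t)$ is $0$.
> 2. Repeat the following $32dn2^{m+\lambda}$ times.
>    - Draw a uniform $x\in\{0,1\}^d$.
>    - By Gaussian elimination, compute the affine space $M(x)$ of all $t$ such that $h_{j,x|_{E_j}}(t)$ has first bit $0$ for every $j\le m$ with $x|_{E_j}\notin R_j$.
>    - If $|M(x)|\le2^\lambda$, then with probability $|M(x)|/2^\lambda$ choose a uniform $t\in M(x)$. If $x$ is a solution of $\Phi^t$, give $x$ to trial $t$.
> 3. For each trial $t$ that received at least $n$ points, run the solver on $\Phi^t$ and the first $n$ of them. If the result is a preimage of $y$, output it.

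A uniform affine map has pairwise independent uniform values. So, given $R$, the formulas $\Phi^t$ are pairwise independent relaxations of $R$.

We next bound the running time. By (1),
$$n2^m\le2^{(1-c/2)d}\qquad\text{and}\qquad n2^\ell\le T2^\ell\le4\cdot2^{(1-c/2+17\xi)d}.$$
Also $2^{m+\lambda}\le2^{3\xi d+1}\max\{2^m,2^\ell\}$. The total time is therefore $2^{(1-c/2+20\xi)d}\,\mathrm{poly}(d)$, which is at most $2^{(1-c/4)d}$ for large $d$.

### 4.3. *Main Hardness Result*

It remains to show that some trial is likely to output $x^*$. Call $G$ *expanding* if any two far points agree on at most $\xi d$ of its tuples. Call a point $x$ *light* if $|M(x)|\le2^\lambda$.

**Claim 4.3.** *With probability $1-o(1)$, $G$ is expanding and every point far from $x^*$ is light.*

*Proof.* A random tuple misses a given set of at least $\zeta d$ coordinates with probability at most $(1-\zeta)^k$. A union bound over sets of coordinates and sets of tuples shows that $G$ fails to expand with probability at most $4^d(1-\zeta)^{k\xi d}\le4^de^{-3d}$.

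Fix an expanding $G$ and the point $x^*$. Whenever $x|_{E_j}\ne x^*|_{E_j}$, the event $x|_{E_j}\in R_j$ has probability $\eta$, independently over $j$. So, except with probability $4^d\eta^{\xi d}=2^{-d}$, every $x$ far from $x^*$ has $x|_{E_j}\in R_j$ for at most $2\xi d$ indices $j$.

Fix such an $R$ and such an $x$. Then $M(x)$ is defined by at least $m-2\xi d$ equations with independent uniform coefficients. The space $\mathbb F_2^\ell$ has at most $4\cdot2^{\lambda(\ell-\lambda)}$ subspaces of dimension $\lambda$. The kernel of the system contains one of them with probability at most
$$4\cdot2^{\lambda(\ell-\lambda-m+2\xi d)}\le4\cdot2^{-3\xi^2d^2}.$$
A union bound over $x$ completes the proof. □

Fix an expanding $G$. Call a formula *rich* if it has at least $2^{d-m-1}$ solutions. For a rich $\Phi$, let $D$ consist of $n$ independent uniform solutions, and define
$$\sigma_x(\Phi)=\Pr[\text{the solver outputs }x\text{ on }(\Phi,D)\text{, and every row of }D\text{ is far from }x].$$
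For other $\Phi$, let $\sigma_x(\Phi)=0$.

For fixed $x^*$ and a relaxation $\Phi$ of $R$, set
$$P(R)=\mathbb E[\sigma_{x^*}(\Phi)\mid R],\qquad \pi=\mathbb E_R\,P(R).$$
The solver commutes with translations, so $\pi$ does not depend on $x^*$.

**Claim 4.4.** *For large $d$, $\pi\ge2^{m-d-6\xi d}$.*

*Proof.* Let $\mathcal N$ be the distribution on formulas that allows every pattern independently with probability $p$. Averaged over $R$, a relaxation differs from $\mathcal N$ only in that the $m$ planted patterns are allowed with probability $1-\xi$. If $x^*$ violates $v$ constraints of $\Phi$, the likelihood ratio is thus
$$w(\Phi,x^*)=\Big(\frac{1-\xi}p\Big)^{m-v}\Big(\frac\xi{1-p}\Big)^v\ge\Big(\frac{1-\xi}p\Big)^m\xi^v.$$
We have $(1-\xi)/p\ge2^{1-3\xi}$ and $\xi^{\xi^2d}\ge2^{-\xi d}$. So $w\ge2^{m-4\xi d}$ whenever $v\le\beta d$. Averaging over $x^*$ gives
$$\pi=2^{-d}\,\mathbb E_{\Phi\sim\mathcal N}\sum_xw(\Phi,x)\,\sigma_x(\Phi).$$

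Suppose $\Phi$ is rich. By (1), Lemma 2.3 applies to its solution set with $V=2^{\xi d}$. Hence, with probability at least $2/3-5/12=1/4$, the solver's output violates at most $\beta d$ constraints and is far from every row. It follows that
$$\pi\ge\tfrac14\,2^{m-d-4\xi d}\Pr_{\mathcal N}[\Phi\text{ is rich}].$$

Let $Z$ be the number of solutions of $\Phi\sim\mathcal N$. Then $\mathbb EZ=2^dp^m\ge2^{d-m}$. By expansion, two far points are both solutions with probability at most $p^{2m-\xi d}\le2^{\xi d}p^{2m}$. Near pairs contribute at most $2^{\xi d}\,\mathbb EZ$ to $\mathbb EZ^2$. Therefore $\mathbb EZ^2\le2^{\xi d+1}(\mathbb EZ)^2$, and the Paley–Zygmund inequality gives $\Pr[Z\ge\mathbb EZ/2]\ge2^{-\xi d-3}$. We conclude that $\pi\ge2^{m-d-5\xi d-5}$. □

**Claim 4.5.** *For every $x^*$, with probability at least $4/5-o(1)$ over $R$ we have $P(R)\ge2^{m-d-16\xi d}$.*

*Proof.* Describe $R$ and $\Phi$ by one bit for each pair $(j,a)$. Let $g$ be $\sigma_{x^*}$ averaged over the planted bits of $\Phi$, and apply Lemma 4.2 to the remaining bits. Since $0\le g\le1$, we have $g^\theta\ge g$, and so $\mathbb E\log P\ge(\log\pi)/\theta$.

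Let $X=\log(\pi/P)$. Claim 4.4 gives $\pi\ge2^{-d}$, so $\mathbb EX\le(1/\theta-1)d\le2\xi d$. Also $\mathbb E\max\{-X,0\}\le\mathbb E[P/\pi]=1$. Therefore $\mathbb E\max\{X,0\}\le2\xi d+1$. By Markov's inequality, $\Pr[X>10\xi d]\le1/5+o(1)$. Now apply Claim 4.4. □

*Proof of Theorem 4.1.* Suppose $R$ satisfies the conclusion of Claim 4.5. Over the choice of the maps $h_{j,a}$, the sum $\Sigma=\sum_t\sigma_{x^*}(\Phi^t)$ has mean $2^\ell P(R)\ge2^{\xi d}$. Its terms are pairwise independent and lie in $[0,1]$, so its variance is at most its mean. By Chebyshev's inequality, $\Sigma\ge2^{\xi d-1}$ with probability $1-o(1)$.

So with overall probability at least $4/5-o(1)$, we have $\Sigma\ge2^{\xi d-1}$ and the conclusion of Claim 4.3 holds. Fix such an instance and such maps. Only the randomness of Steps 2 and 3 remains.

Every solution $x$ of $\Phi^t$ has $t\in M(x)$. Hence each iteration of Step 2 gives each light solution of $\Phi^t$ to trial $t$ with probability exactly $2^{-d-\lambda}$, and gives that trial nothing else. A rich formula has at least $2^{d-m-1}-2^{\xi d}\ge2^{d-m-2}$ light solutions, so its trial receives at least $8dn$ points in expectation. By a Chernoff bound, all rich trials receive $n$ points except with probability $2^\ell e^{-dn}=o(1)$.

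Now imagine that Step 2 runs forever. This changes the databases of the rich trials with probability $o(1)$. Each iteration serves at most one trial. Conditioned on the sequence of trials served, the points given out are independent, and each is uniform among the light solutions of its trial. The rich trials therefore have independent databases.

All points far from $x^*$ are light. So any sequence of $n$ solutions far from $x^*$ is at least as likely here as it is under uniform sampling from all solutions. Thus the rich trials output $x^*$ independently, trial $t$ doing so with probability at least $\sigma_{x^*}(\Phi^t)$. They all fail with probability at most $e^{-\Sigma}=o(1)$.

The inverter therefore succeeds with probability at least $4/5-o(1)$. □

*Proof of Theorem 1.2.* We may assume $c<1$. Take $\beta,b,k_0$ from Theorem 4.1 applied with $c/2$. Take $k\ge k_0$ from Hypothesis 3.2 with $\gamma=c/8$, and let $\alpha=\beta2^{-k}$. By Lemma 3.4, a sanitizer as in the statement yields a solver whose running time $T'$ satisfies $T'ne^\varepsilon\le2^{(1-c/2)d}$. Theorem 4.1 then contradicts the hypothesis. □

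*Proof of Theorem 1.3.* Take $\beta,b,k_0$ from Theorem 4.1 with $c=1/4$, and $k\ge k_0$ from Hypothesis 3.2 with $\gamma=1/16$. Let $\alpha=\beta4^{-k-1}$ and $c'=1/(5(2^k+1))$. On $(2^k+1)d$ columns, the alleged sanitizer has $T,n,e^\varepsilon\le2^{d/5}$, and we may take $T\ge n$. Lemma 3.4 gives a solver with $T'ne^\varepsilon\le2^{3d/5}\mathrm{poly}(d)\le2^{3d/4}$, which is again a contradiction. □

## 5. Synthetic Data for Arbitrary Predicates

We now turn from marginals to arbitrary predicates. We give two lower bounds that do not use Hypothesis 3.2, followed by the algorithm.

### 5.1. *Hardness of Sanitizing with Oracle Access*

**Theorem 5.1.** *Let $\mathcal A$ have oracle access to a predicate $q$, and suppose that for every $q$ it is $(\varepsilon,1/(3n))$-private and $1/2$-accurate for $\{q\}$. If its oracle calls and output rows number at most $T$ in total, then $Tne^\varepsilon\ge2^d/104$.*

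*Proof.* Let $Z=\lceil12ne^\varepsilon\rceil\le13ne^\varepsilon$. The bound is immediate if $Z>2^d$ or $n+T>2^{d-1}$. Otherwise, let $q$ be the indicator of a random set $S$ of size $Z$, and draw the rows of $D$ independently and uniformly from $S$.

Apply Lemma 2.3, with "near" meaning "equal," to the first output row that lies in $S$. It shows that $\mathcal A$ outputs an element of $S$ outside $D$ with probability at least $1/4$.

Conditioned on $D$ and on all earlier misses, each new point that $\mathcal A$ queries or outputs lies in $S$ with probability at most $Z/2^{d-1}$. Hence $TZ/2^{d-1}\ge1/4$. □

### 5.2. *Hardness of Sanitizing Circuits*

We use two standard primitives [24]. An *indistinguishability obfuscator* preserves the function computed by a circuit, and makes equivalent circuits of equal size indistinguishable. A *puncturable pseudorandom function* $F_K$ has, for each input $i$, a punctured key that evaluates $F_K$ everywhere except at $i$. Given that key, $F_K(i)$ is indistinguishable from uniform. Subexponentially secure one-way functions yield subexponentially secure puncturable pseudorandom functions.

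With subexponential security and security parameter $\mathrm{poly}(d)$, circuits of size $2^{3d}$ have advantage at most $2^{-3d}$ against either primitive. Ilango and Lombardi [16] previously combined obfuscation with worst-case assumptions to obtain optimal hardness.

**Theorem 5.2.** *Assume subexponentially secure indistinguishability obfuscation and one-way functions. Let $\mathcal A$ take a circuit $q$ and a database, and run in time $T\cdot\mathrm{poly}(|q|)$ with $T\ge n$. Suppose that for every $q$ it is $(\varepsilon,1/(3n))$-private and $1/2$-accurate for $\{q\}$. Then for every $k$, $k$-SAT on $d$ variables has a randomized algorithm with running time $Tne^\varepsilon\,\mathrm{poly}(d)$. In particular, randomized SETH rules out $Tne^\varepsilon\le2^{(1-c)d}$ for every $c>0$.*

*Proof.* If $Tne^\varepsilon\ge2^d/2000$, use exhaustive search. Otherwise, let $\ell<d$ be the least integer with $2^\ell\ge1000ne^\varepsilon$. By the isolation lemma [26], at the cost of a factor $O(d)$, it suffices to find the satisfying assignment of a polynomial-size circuit $\varphi$ on $d$ inputs that has exactly one.

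Write points as pairs $(i,y)\in\{0,1\}^\ell\times\{0,1\}^{d-\ell}$. Let $F_K(i)$ consist of a flag bit followed by $d-\ell$ further bits, and define $S_K=\{(i,y):F_K(i)=(1,y)\}$.

In one trial, choose a key $K$ and a uniform $u\in\{0,1\}^d$. Let $q$ be an obfuscation of
$$z\mapsto[z\in S_K]\vee\varphi(z\oplus u).$$
Sample $n$ uniform elements of $S_K$ by rejection, with at most $20d$ attempts each. Run $\mathcal A$, and test whether any output row $z$ satisfies $\varphi(z\oplus u)$. A trial takes time $T\cdot\mathrm{poly}(d)$. Let $z^*=(i^*,y^*)$ be the point that passes the test. It is uniform and independent of $K$.

Consider the following experiment on a pair $(q,z^*)$. Reject if $|q^{-1}(1)|<2^\ell/4$. Otherwise draw $n$ uniform rows from $q^{-1}(1)\setminus\{z^*\}$, run $\mathcal A$, and accept if $z^*$ is an output row. The experiment can be implemented in size $2^{2d}\mathrm{poly}(d)$. We compare three distributions on $(q,z^*)$, with all circuits padded to a common size.

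- $H_0$ is the distribution in a trial, conditioned on the flag of $i^*$ being $0$.
- In $H_1$, the point $z^*$ is uniform. The obfuscated circuit accepts $z^*$, rejects the other points with $i=i^*$, and decides membership in $S_K$ for $i\ne i^*$ using the key punctured at $i^*$.
- In $H_2$, $q$ obfuscates the indicator of $S_K$. The pair $(K,i^*)$ is random subject to the flag of $i^*$ being $1$, and $z^*$ is the corresponding element of $S_K$.

In both $H_0$ and $H_2$, the obfuscated circuit is equivalent to the one described in $H_1$, so we may switch to that circuit. We may then replace $F_K(i^*)$ by a uniform string. Since we condition on events of probability about $1/2$, the three acceptance probabilities differ by $O(2^{-3d})$.

By pseudorandomness, $|S_K|\ge2^\ell/4$ with probability at least $0.99$. For such a $K$, Lemma 2.3 shows that $\mathcal A$, given uniform rows from $S_K$, outputs an element of $S_K$ outside its input with probability at least $1/4$. For each $z$, sampling the rows from $S_K\setminus\{z\}$ instead can only increase the probability that $z$ is output and is not in the input. Summing over $z$, the experiment accepts $H_2$ with probability at least $0.99\cdot2^{-\ell}/4$.

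In $H_0$ we have $q^{-1}(1)\setminus\{z^*\}=S_K$. When the size test passes, the experiment therefore agrees with the trial, unless rejection sampling fails, which has probability at most $2^{-5d}$. So a trial succeeds with probability at least $2^{-\ell}/10$, and $O(2^\ell)$ trials suffice. □

### 5.3. *Positive Results*

Theorem 1.1 is a special case of the next theorem. As is customary, we count real arithmetic, sampling from standard distributions and evaluating a predicate as unit-cost operations.

**Theorem 5.3.** *There is an absolute constant $C$ such that the following holds. Let $\mathcal C$ be a finite class of predicates, $\alpha\in(0,1/2)$, $\varepsilon>0$ and $\varepsilon_0=\min\{\varepsilon,1\}$. If*
$$n\ge\frac{Cd\log(d|\mathcal C|/\alpha)}{\varepsilon_0\,\alpha^3},$$
*then there is an $(\varepsilon,0)$-private sanitizer that is $\alpha$-accurate for $\mathcal C$ and runs in time*
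$$\mathrm{poly}(d,|\mathcal C|,1/\alpha)\cdot\Big(n+\frac{2^d}{n(e^\varepsilon-1)}\Big).$$

Add the constant predicates and all negations to $\mathcal C$, and let $Q$ be the resulting number of predicates. For a large absolute constant $C_1$, set
$$s=\lceil C_1\ln(2Q)/\alpha^2\rceil,\qquad J=\lceil64d/\alpha^2\rceil,\qquad\kappa=e^{\varepsilon-\varepsilon_0/2}-1\ge(e^\varepsilon-1)/3.$$
Let $n_x$ be the number of rows of $D$ equal to $x$. Define
$$\omega(i)=\frac sn\Big(\frac1\kappa+i\Big),\qquad p(i)=\frac{\omega(i)}{1+\omega(i)}.$$

> **Sanitizer**
>
> 1. Form a set $U$ that contains each $x\in\{0,1\}^d$ independently with probability $p(n_x)$. If $U$ is empty or $|U|>20s\,(1+2^d/(n\kappa))$, output a fixed row and stop.
> 2. Let $\mu_1$ be uniform on $U$. For $j=1,\dots,J$, choose $q_j\in\mathcal C$ by the exponential mechanism [20], with score $q(D)-q(\mu_j)$ and privacy parameter $\varepsilon_0/(4J)$. Set $\mu_{j+1}(x)\propto\mu_j(x)e^{\alpha q_j(x)/4}$.
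> 3. Output $s$ independent samples from $\bar\mu=\frac1J\sum_{j\le J}\mu_j$.

Step 1 does not enumerate the cube. It tosses a coin for each distinct row of $D$. For the other points, it jumps through the cube in geometrically distributed steps with parameter $p(0)$, skipping rows of $D$ and stopping if $U$ becomes too large. This gives the stated running time. The following two claims complete the proof of Theorem 5.3.

**Claim 5.4.** *The sanitizer is $(\varepsilon,0)$-private.*

*Proof.* Replacing a row raises one count by one and lowers another by one. Raising a count from $i$ to $i+1$ multiplies the probability of any given $U$ by at most
$$\frac{p(i+1)}{p(i)}\le\frac{\omega(i+1)}{\omega(i)}\le1+\kappa.$$
Lowering a count from $i+1$ to $i$ multiplies it by at most
$$\frac{1-p(i)}{1-p(i+1)}=\frac{1+\omega(i+1)}{1+\omega(i)}\le1+\frac sn\le e^{\varepsilon_0/4}.$$
So releasing $U$ is $(\varepsilon-\varepsilon_0/4,0)$-private. For each $U$, Step 2 is $(\varepsilon_0/4,0)$-private by composition. The rest is post-processing. □

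**Claim 5.5.** *The sanitizer is $\alpha$-accurate for $\mathcal C$.*

*Proof.* We have $\mathbb E|U|\le\sum_x\omega(n_x)=s(1+2^d/(n\kappa))$. So $U$ is too large with probability at most $1/20$.

We next show that $U$ supports an accurate distribution. Let $W_x=\frac{n_x}{n\,p(n_x)}\mathbf 1[x\in U]$. These variables are independent, $\mathbb EW_x=n_x/n$, and
$$\sum_x\mathrm{Var}\,W_x=\sum_x\frac{(n_x/n)^2}{\omega(n_x)}\le\sum_x\frac{n_x}{ns}=\frac1s.$$
Symmetrization and the maximal inequality for Rademacher sums give
$$\mathbb E\max_{q\in\mathcal C}\Big|\sum_xq(x)W_x-q(D)\Big|\le2\sqrt{2\ln(2Q)}\ \mathbb E\Big(\sum_x(W_x-\mathbb EW_x)^2\Big)^{1/2}\le2\sqrt{\frac{2\ln(2Q)}s}.$$
For large $C_1$, the maximum is at most $\alpha/8$ except with probability $1/20$. In that case $|\sum_xW_x-1|\le\alpha/8$, because $\mathcal C$ contains the constant $1$. Normalizing $W$ then gives a distribution $\mu^*$ on $U$ with $|q(\mu^*)-q(D)|\le\alpha/4$ for all $q\in\mathcal C$.

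Except with probability $1/20$, every $q_j$ has a score within $8J\ln(20JQ)/(\varepsilon_0n)\le\alpha/8$ of the best score in its round. The regret bound for multiplicative weights gives
$$\frac1J\sum_j\big(q_j(\mu^*)-q_j(\mu_j)\big)\le\frac\alpha{32}+\frac{4\ln|U|}{\alpha J}\le\frac\alpha8.$$
Therefore, for every $q\in\mathcal C$,
$$q(D)-q(\bar\mu)\le\frac\alpha8+\frac1J\sum_j\big(q_j(D)-q_j(\mu_j)\big)\le\frac\alpha8+\frac\alpha4+\frac\alpha8=\frac\alpha2.$$
Closure under negation gives the same bound on $q(\bar\mu)-q(D)$.

By Hoeffding's inequality, Step 3 adds error at most $\alpha/2$ to every query, except with probability $1/20$. The total failure probability is at most $1/5$. □
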